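# COMPONENT RISK OF ESTIMATORS THAT DOMINATE THE JAMES–STEIN RULE

Claude

*Autonomous unpublished manuscript*

## Summary

For estimating the mean of a $p$-variate normal distribution with identity covariance under the sum of squared errors, the James–Stein estimator has maximum component risk close to $p/4$ when $p$ is large. The rules of Efron and Morris and of Alam and Mitra reduce this value by giving up part of the savings in total risk. We ask how far it can be reduced if nothing is given up. Among all estimators whose total risk nowhere exceeds that of the James–Stein estimator, the least maximum component risk is $4\log p-(4+o(1))(\log p\,\log\log p)^{1/2}$. The same holds for the positive-part estimator. We determine this quantity, and its analogue when any given fraction of the savings is to be retained, to within an additive absolute constant.

## 1. Introduction

The estimator of James and Stein [9] has smaller total risk than the maximum likelihood estimator (MLE) of $p\ge3$ normal means, but the risk of a single component can be about $p/4$ times that of the MLE. Efron and Morris [7] proposed limited translation rules to control the maximum component risk (MCR), and Alam and Mitra [1] proposed a smooth alternative, $\eta$. Both papers index their rules by the fraction $s$ of the James–Stein savings retained, and both families reduce to the James–Stein rule at $s=1$. Their tables thus present a small MCR as something to be bought with total risk.

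We show that most of the reduction can be had for nothing. For every $p\ge3$, an explicit modification of $\eta$ dominates the James–Stein estimator, and it moves no observation by more than $(2+o(1))\sqrt{\log p}$. Its MCR is asymptotic to $4\log p$, and no dominating estimator has a smaller constant. If the James–Stein risk is to be matched only at the origin, the answer is $2\log p$ instead.

The problem at the origin is essentially Bickel's [3] problem of doing well at a point. The order $2\log(1/\epsilon)$ for that problem is known; see also Brown and Low [4] and Donoho and Johnstone [6]. Johnstone [10] obtained higher-order terms in a closely related problem and showed that soft thresholding is only first-order optimal there. Cai, Low and Zhao [5] found a logarithmic conflict between global and pointwise rates in function estimation. Stein [14] gave a minimax rule which limits the influence of large observations. None of these results requires domination of the James–Stein rule. On the other hand, the dominating estimators of Li and Kuo [11], Shao and Strawderman [13] and Maruyama and Takemura [12] are spherically symmetric, and we shall see that this forces an MCR of at least $(1/4-o(1))p$.

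The proposed estimator $\zeta$ and the main theorem are given in Section 2. The component risk of $\zeta$ is bounded in Section 3, and its dominating properties are proved in Section 4. Section 5 gives the lower bound, and Section 6 a comparison with the earlier rules. Two auxiliary results are proved in the Appendix.

*Key words and phrases:* Multivariate normal distribution, component risk, limited translation, Stein's rule.

## 2. Estimator $\zeta$ and the least maximum component risk

Let $X\sim N_p(\theta,I)$, $p\ge3$. Put $n=p-2$, $S=|X|^2$ and $b=\min(1,n/S)$. For an estimator $\delta$, let

$$R(\delta_i,\theta)=E(\delta_i-\theta_i)^2,\qquad R(\delta,\theta)=\sum_iR(\delta_i,\theta),\qquad \mathrm{MCR}(\delta)=\max_i\sup_\theta R(\delta_i,\theta).$$

The James–Stein estimator is $\delta^*=(1-n/S)X$. Its positive part $\delta^+=(1-b)X$ dominates it (Baranchik [2]), so their savings satisfy

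$$p-R(\delta^+,\theta)\ \ge\ p-R(\delta^*,\theta)=n^2E(1/S)\ \ge\ nEb. \tag{2.1}$$

The class of Efron and Morris is

$$\delta_i=\Big(1-\frac nS\,\rho(nX_i^2/S)\Big)X_i. \tag{2.2}$$

The choice $\rho(u)=\min(1,D/\sqrt u)$ gives the limited translation rule $\delta^D$. The choice $\rho(u)=1/(1+(\alpha-1)u/n)$ gives $\eta$, whose positive-part version is $\eta^+$.

Let

$$q(u)=1\quad(0\le u\le1),\qquad q(u)=u^{-1/2}e^{(u-1)/2}\quad(u\ge1).$$

Let $B=B(S)$ be a nonincreasing Lipschitz function with values in $(0,1]$, and let $\epsilon>0$, $m\ge0$. We define

$$\zeta_i=\Big(1-\frac B{U_i}\Big)X_i,\qquad U_i=1+\epsilon B^m q(BX_i^2). \tag{2.3}$$

With $B=n/S$, $m=0$, $\epsilon=(\alpha-1)/n$ and $u$ in place of $q(u)$, this formula would give $\eta$. The linear function relaxes the shrinkage of moderate observations as well as large ones. The function $q$ leaves the shrinkage almost unchanged up to a threshold and then withdraws it rapidly. Its exact form is chosen to produce a cancellation in (3.1) below.

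For $\epsilon\le1$, define the threshold $t(\epsilon)\ge1$ by $\epsilon q(t^2)=1$. Put $t(\epsilon)=1$ for $\epsilon>1$. With $\Phi$ and $\phi$ denoting the standard normal distribution function and density, let

$$H(t)=\max_{\mu\ge0}\mu^2\Phi(t-\mu),\qquad K(\epsilon)=H(t(\epsilon)).$$

As $\epsilon\to0$ and $t\to\infty$,

$$t(\epsilon)^2=2\log(1/\epsilon)+\log\log(1/\epsilon)+O(1),\qquad H(t)=t^2-(2+o(1))\,t\sqrt{2\log t}. \tag{2.4}$$

Multiplying $\epsilon$ by a fixed constant changes $K(\epsilon)$ by a bounded amount. These facts are proved in Lemma 3 of the Appendix.

For $0\le s\le1$, let $M_p(s)$ be the infimum of $\mathrm{MCR}(\delta)$ over all estimators satisfying

$$p-R(\delta,\theta)\ \ge\ s\{p-R(\delta^*,\theta)\}\qquad\text{for all }\theta. \tag{2.5}$$

Define $M_p^+(s)$ in the same way with $\delta^+$ in place of $\delta^*$. Define $M_p^0(s)$ by requiring (2.5) only at $\theta=0$, which corresponds to the index of [1]. Clearly $M_p^0\le M_p\le M_p^+$. Throughout, $c$ and $C$ denote positive absolute constants, whose values may vary.

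**THEOREM 2.1.** *For all $p\ge3$ and $0\le s\le1$,*

$$K\Big(1-s+\frac{\log^2p}{p^2}\Big)-C\ \le\ M_p(s)\ \le\ M_p^+(s)\ \le\ K\Big(1-s+\frac{\log^2p}{p^2}\Big)+C, \tag{2.6}$$

$$\big|M_p^0(s)-K(1-s+1/p)\big|\le C. \tag{2.7}$$

*The bound (2.7) also holds if only minimax estimators are allowed. In particular, as $p\to\infty$, $M_p^0(1)\sim2\log p$, whereas $M_p(1)$ and $M_p^+(1)$ are both*

$$H\big(\sqrt{4\log p-3\log\log p}\,\big)+O(1)=4\log p-(4+o(1))\sqrt{\log p\,\log\log p}.$$

## 3. Component risk of $\zeta$

We first compare $\zeta$ with the spherically symmetric estimator $\xi=(1-B)X$.

**THEOREM 3.1.** *For all $i$ and $\theta$, $R(\zeta_i,\theta)\le R(\xi_i,\theta)+2\epsilon EB^{m+1}$.*

PROOF. Put $u=BX_i^2$, $w=1-1/U_i$ and $d=BX_iw$, so that $\zeta_i=\xi_i+d$. The function $d$ is locally Lipschitz, with derivatives of polynomial growth. By Stein's identity [14],

$$R(\zeta_i,\theta)-R(\xi_i,\theta)=E\big(d^2-2BX_id+2\,\partial d/\partial X_i\big).$$

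For fixed $X_i$, the product $X_id=uw$ is nondecreasing in $B$. Since $B'\le0$, the dependence of $B$ on $X_i$ contributes a nonpositive term to $\partial d/\partial X_i$. As $2uq'(u)/q(u)=(u-1)^+$, the integrand is at most $B$ times

$$uw^2-2uw+2w+2w(1-w)(u-1)^+. \tag{3.1}$$

For $u\le1$, (3.1) is at most $2w\le2\epsilon B^m$. For $u\ge1$ it equals $(2-u)w^2$. This is nonpositive for $u\ge2$, and is otherwise at most $w\le\epsilon B^mq(2)\le2\epsilon B^m$. ∎

**THEOREM 3.2.** *Let $t=t(\epsilon)$, and suppose that $t^2\ge2$.*

(i) *If $m\le t^2/4$, then $|\zeta_i-X_i|\le t$ for all $i$ and $X$. Hence $\mathrm{MCR}(\zeta)\le(1+t)^2$.*

(ii) *If $m\le t^2/20$, $\epsilon\ge p^{-4}$ and*

$$|B'/B|\le3/\max(S,n)\quad\text{a.e.}, \tag{3.2}$$

*then $\mathrm{MCR}(\zeta)\le K(\epsilon)+C$.*

PROOF. Suppose that $m\le(2\sigma-1)t^2/4$, and put $y=B^\sigma|X_i|$. If $y\ge t$, then

$$u=BX_i^2=y^2B^{1-2\sigma}\ge y^2+(2\sigma-1)t^2\log(1/B).$$

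Since $(\log q)'\ge1/4$ on $[2,\infty)$, we then have

$$\log\{\epsilon B^mq(u)\}\ge\frac{u-t^2}4-m\log\frac1B\ge\frac{y^2-t^2}4\ge\frac{t(y-t)}2.$$

Thus, for all $y$,

$$1/U_i\le\exp\{-t(y-t)^+/2\}. \tag{3.3}$$

Take $\sigma=1$. Then $|\zeta_i-X_i|=y/U_i\le t$, because $ye^{-ty/2}$ decreases for $y\ge t$. This proves (i).

For (ii), take $\sigma=3/5$ and write $\beta=B^{3/5}$. By symmetry we may assume that $\mu=\theta_i\ge0$. Put $Z=X_i-\mu$ and $g=B/U_i\in(0,1)$, so that $\zeta_i-\mu=(1-g)Z-g\mu$. By the Cauchy–Schwarz inequality and $1-g^{1/5}\ge(1-g)/5$,

$$(\zeta_i-\mu)^2\le\frac{(1-g)^2}{1-g^{1/5}}Z^2+g^{9/5}\mu^2\le5Z^2+\mu^2\beta^3/U_i.$$

On $|Z|>t$, part (i) gives $(\zeta_i-\mu)^2\le4Z^2$. Therefore

$$R(\zeta_i,\theta)\le5+\mu^2E\big(\beta^3/U_i;\ |Z|\le t\big). \tag{3.4}$$

Condition on the other components, and let $\beta_0$ be the value of $\beta$ at $Z=0$. By (3.2), $|\partial\log\beta/\partial X_i|\le4/\sqrt n$. Hence $\kappa^{-1}\le\beta/\beta_0\le\kappa$ on $|Z|\le t$, where $\kappa=e^{4t/\sqrt n}$. Since $t^2\le C\log p$, we have $\kappa\le1+C/t^2$.

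Let $V$ be an independent standard exponential variable. For given $y$, the right side of (3.3) equals $P(y\le t+2V/t)$. Put $r=\kappa(1+2V/t^2)/\beta_0\ge1$. Conditionally, the last term of (3.4) is at most

$$\kappa^3\beta_0^3\,\mu^2P(\mu+Z\le rt)\le\kappa^3\beta_0^3\,EH(rt)\le\kappa^6E(1+2V/t^2)^3\,H(t)\le H(t)+C.$$

Here we used $H(rt)\le r^3H(t)$ and $H(t)\le9t^2$, from Lemma 3. ∎

## 4. Minimax and dominating properties of $\zeta$

**THEOREM 4.1.** *Let $0\le s\le1-p^{-2}$, and take $B=b$, $m=0$, $\epsilon=(1-s)n/(2p)$. Then $\zeta$ retains at least the fraction $s$ of the savings of $\delta^+$ at every $\theta$, and so is minimax. Moreover $\mathrm{MCR}(\zeta)\le K(1-s)+C$.*

PROOF. By Theorem 3.1 and (2.1),

$$R(\zeta,\theta)-R(\delta^+,\theta)\le(1-s)nEb\le(1-s)\{p-R(\delta^+,\theta)\}.$$

Also $(1-s)/6\le\epsilon\le1/2$, so Theorem 3.2(ii) applies. ∎

For $s=1$, the excess in Theorem 3.1 must be paid for by a gain of $\xi$ over $\delta^*$. We use a correction in higher powers of $1/S$, as in [11], and a one-sign-change argument, as in [12].

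**THEOREM 4.2.** *Let $p\ge3$, and take $B=b-b^2/(4p)$, $m=1$, $\epsilon=1/(4p^2)$. Then $R(\zeta,\theta)<R(\delta^*,\theta)$ for all $\theta$, and $|\zeta_i-X_i|\le t(\epsilon)$ for all $i$ and $X$.*

For example, when $p=1000$ we have $t(\epsilon)<6$. The MCR is then below 49, against about 250 for $\delta^*$.

PROOF. The second assertion follows from Theorem 3.2(i), since $4p^2>q(4)$. By Stein's identity,

$$R(\xi,\theta)=E(p-2pB-4SB'+SB^2). \tag{4.1}$$

Put $a=1/(4p)$. Theorem 3.1 gives $R(\delta^*,\theta)-R(\zeta,\theta)\ge E_\theta G(S)$, where

$$G=2pB+4SB'-SB^2-n^2/S-2ab^2.$$

For $S<n$, $G=2p(1-a)-(1-a)^2S-n^2/S-2a$, which increases from $-\infty$. For $S>n$, $G=ab^2(2-nab)>0$. Thus $G$ changes sign once, from negative to positive, at some $S_0$. The ratio $L(S)$ of the density of $S$ under $\theta$ to its density under $0$ is positive and nondecreasing. Hence $E_\theta G\ge L(S_0)E_0G$, and it suffices to show that $E_0G>0$.

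We have $R(\delta^*,0)=2$ and $(1-B)^2S\le(1-b)^2S+an/2+a^2n$. Therefore

$$E_0G\ge2-R(\delta^+,0)-\{a(n+4)/2+a^2n\}.$$

The term in braces is at most $5/24+1/128<0.22$. By integration and Stirling's inequality,

$$E(n-\chi_n^2)^+=\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\ge\sqrt{n/\pi}\,e^{-1/(6n)}.$$

Consequently

$$2-R(\delta^+,0)=E_0\frac{\{(n-S)^+\}^2}S=\frac1nE\{(n-\chi_n^2)^+\}^2\ge\frac{e^{-1/3}}\pi>0.22. \tag{4.2}$$

This proves the theorem. ∎

To dominate $\delta^+$, and to come within a constant of the least MCR, we concentrate the gain on the range $S/n=1+O(1/\log p)$.

**THEOREM 4.3.** *There is an absolute constant $p_0$ such that, for $p\ge p_0$, an estimator (2.3) with $m=(\log p)/10$ and $\epsilon=m^2/(2p^2)$ satisfies $R(\zeta,\theta)<R(\delta^+,\theta)$ for all $\theta$, and $\mathrm{MCR}(\zeta)\le K(p^{-2}\log^2p)+C$.*

PROOF. Take $B$ from Lemma 4 of the Appendix. That lemma and Theorem 3.1 give

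$$R(\delta^+,\theta)-R(\zeta,\theta)\ge(m^2/n-m^2/p)EB^{m+1}>0.$$

Since $t(\epsilon)^2\sim4\log p$, Theorem 3.2(ii) applies for large $p$. ∎

The upper bounds of Theorem 2.1 now follow. For (2.6), use Theorem 4.1 when $1-s\ge p^{-2}\log^2p$, and Theorem 4.3 otherwise. The cases $p<p_0$ are covered by $\delta^+$ itself, whose MCR is at most $p$.

For (2.7), use Theorem 4.1 when $1-s\ge1/p$. Otherwise use the minimax estimator of that theorem with $\epsilon=1/(10p)$. By Theorem 3.1 and (4.2), its risk at the origin is at most $R(\delta^+,0)+0.2<2$.

## 5. Lower bound for the maximum component risk

We first show that an estimator nearly as good as $\delta^*$ must be close to it. The method is that of differential inequalities, which goes back to Hodges and Lehmann [8]. Let $E^{(v)}$ denote expectation under $X\sim N_p(0,vI)$, and put

$$f=\delta-\delta^*,\qquad Q(v)=E^{(v)}|f|^2.$$

**LEMMA 1.** *Suppose that $R(\delta,\theta)\le R(\delta^*,\theta)+\Delta$ for all $\theta$. If $\psi$ is continuously differentiable on a compact subinterval of $[1,\infty)$ and vanishes at its ends, then, on that interval,*

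$$\int Q\psi^2\,dv\le2\Delta\int\psi^2\,dv+\frac{64}n\int v\,\psi'^2\,dv. \tag{5.1}$$

PROOF. Under the prior $N_p(0,(v-1)I)$, the marginal law of $X$ is $N_p(0,vI)$ and $E(\theta\mid X)=(1-1/v)X$. Both risk functions are bounded, so $Q$ is bounded on $[1,\infty)$. Averaging the assumed inequality gives

$$Q(v)+2E^{(v)}\{(1/v-n/S)\,f\cdot X\}\le\Delta.$$

Let $F(v)=vE^{(v)}(f\cdot X/S)$. By the Cauchy–Schwarz inequality, this integral converges absolutely for every $v\ge1$, and $F^2\le vQ/n$. Differentiating under the integral, as we may in an exponential family, we get

$$F'(v)=E^{(v)}\Big\{\frac{f\cdot X}S\Big(1-\frac p2+\frac S{2v}\Big)\Big\}=\frac12E^{(v)}\{(1/v-n/S)\,f\cdot X\}.$$

Thus $Q+4F'\le\Delta$. Multiply by $\psi^2$, integrate by parts, and use

$$8|F\psi\psi'|\le\tfrac12Q\psi^2+32v\psi'^2/n.$$

This gives (5.1). ∎

The next step is a two-point argument of the kind used in [4] and [10].

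**LEMMA 2.** *Let $\epsilon\ge p^{-2}$ and $1\le v\le1+1/\log p$. If $E^{(v)}f_i^2\le A\epsilon$ for some $i$, then $\mathrm{MCR}(\delta)\ge K(\epsilon)-A-C$.*

PROOF. We may assume that $\epsilon\le1$ and $p\ge20$, since $K(\epsilon)$ is bounded otherwise. Let $t=t(\epsilon)$, and let $\mu$ attain the maximum in $H(t)$. By Lemma 3, $t/\sqrt2\le\mu\le3t$ and $\mu\phi(t-\mu)\le2$.

Let $\tilde E$ denote expectation when $\theta_i=\mu$ and the other components of $\theta$ are independent $N(0,v-1)$. The density of the resulting law of $X$ relative to $N_p(0,vI)$ is

$$\Lambda=\sqrt v\exp\Big\{\frac{X_i^2}{2v}-\frac{(X_i-\mu)^2}2\Big\}\le\sqrt2\exp\Big\{\frac{t^2}2-\frac{(t-\mu)^2}2+\mu(X_i-t)\Big\}.$$

Since $\epsilon e^{t^2/2}=t\sqrt e$, it follows that

$$\epsilon\Lambda\le4\sqrt{2\pi e}\,e^{\mu(X_i-t)}\le e^{3+\mu(X_i-t)}.$$

Minimizing a quadratic gives $\Lambda(f_i-\mu)^2+f_i^2/\epsilon\ge\mu^2\Lambda/(1+\epsilon\Lambda)$. Take $E^{(v)}$ of both sides. With $W$ a standard logistic variable, we obtain

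$$\tilde E(f_i-\mu)^2+A\ \ge\ \mu^2\tilde E\frac1{1+e^{3+\mu(X_i-t)}}=\mu^2E\,\Phi\Big(t-\mu+\frac{W-3}\mu\Big).$$

By Taylor's formula, the right side is at least

$$H(t)-3\mu\phi(t-\mu)-\tfrac12\sup|\phi'|\,E(W-3)^2\ \ge\ H(t)-C. \tag{5.2}$$

Under $\tilde E$ we have $S=X_i^2+v\chi^2_{p-1}$. Since $t^2\le C\log p$, Hölder's inequality gives

$$\|\delta_i^*\|_2\le\|S-n\|_6\,\|1/S\|_6\,\|X_i\|_6\le C\,\frac p{\log p}\cdot\frac1p\cdot t\le\frac Ct.$$

Write $M=\mathrm{MCR}(\delta)$. As $\tilde E(\delta_i-\mu)^2\le M$, we get $\tilde E(f_i-\mu)^2\le(\sqrt M+C/t)^2$. If $M\ge H(t)$ there is nothing to prove. Otherwise $\sqrt M\le3t$, so $\tilde E(f_i-\mu)^2\le M+C$, and (5.2) gives the result. ∎

Suppose now that $\delta$ satisfies (2.5). Then Lemma 1 applies with $\Delta=(1-s)p$. Take $\psi(v)=\sin\{\pi(v-1)\log p\}$ on $[1,1+1/\log p]$. For some $v$ in this interval,

$$Q(v)\le2(1-s)p+128\pi^2(\log^2p)/n.$$

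Hence $E^{(v)}f_i^2\le C(1-s+p^{-2}\log^2p)$ for some $i$, and Lemma 2 gives the lower bound in (2.6).

If (2.5) holds only at the origin, then

$$Q(1)\le2R(\delta,0)+4\le8p(1-s+1/p).$$

Lemma 2 with $v=1$ gives the lower bound in (2.7). Together with (2.4), this completes the proof of Theorem 2.1.

The proof explains the constants 2 and 4. The constraint at the origin allows a typical component to depart from $\delta_i^*$ by order $1/p$ in mean square. Domination allows only $p^{-2}\log^2p$, under a suitable slightly larger variance.

## 6. Comparison with earlier rules

*The class (2.2).* If a rule (2.2), or its positive part, has risk nowhere greater than that of $\delta^*$, then the rule equals $\delta^*$ almost everywhere. To see this, use (5.1) with $\Delta=0$ and $\psi=\sin(\pi\log v/\log T)$ on $[T,T^2]$. Letting $T\to\infty$ gives $\liminf_{v\to\infty}vQ(v)=0$. For a rule (2.2), $f$ is homogeneous of degree $-1$, so $vQ(v)=E^{(1)}|f|^2$. For its positive part, Fatou's lemma shows that $\liminf vQ(v)$ is at least this same quantity. In either case $f=0$ almost everywhere.

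*Spherically symmetric rules.* Let such a rule dominate $\delta^*$. Applying (5.1) to a sine function on $[2,2+p^{-1/4}]$ gives $Q(v)\le Cp^{-1/2}$ for some $v$ in that interval. By Markov's inequality, there are points $\theta$ with $|\theta|^2\sim p$ and $E_\theta|f|^2\to0$. By symmetry they may be placed on the first axis, where $R(\delta_1^*,\theta)\sim p/4$. Hence the MCR is at least $(1/4-o(1))p$.

*The rules $\eta$, $\eta^+$ and $\delta^D$.* Fix $D$ and $a=(\alpha-1)/n>0$, and let $p\to\infty$. At $\theta=(\mu,0,\dots,0)$, $n/S\to1$ in every $L^k$. The first component risk therefore tends to

$$E\{Y-Y\rho(Y^2)-\mu\}^2,\qquad Y\sim N(\mu,1).$$

Its value at $\mu=0$ is $1-s$, where $s$ is the limiting index at the origin. Now let $s\to1$, and put $\ell=\log\{1/(1-s)\}$.

For $\eta$ and $\eta^+$, we have $1-s\sim15a^2$, and the limiting risk at $\mu=a^{-1/2}$ is asymptotic to $1/(4a)$. For $\delta^D$, we have $1-s\sim4\phi(D)/D^3$, and the limiting risk tends to $1+D^2$ as $\mu\to\infty$. With Theorems 2.1 and 4.1 this gives Table 1.

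**Table 1.** Maximum component risk as $p\to\infty$ and then $s\to1$

| Rule | MCR |
|---|---|
| $\eta,\ \eta^+$ | at least $(\sqrt{15}/4+o(1))\,e^{\ell/2}$ |
| $\delta^D$ | at least $2\ell-3\log\ell+O(1)$ |
| $\zeta$, and the least possible | $2\ell-(2\sqrt2+o(1))\sqrt{\ell\log\ell}$ |

## Appendix

### Properties of $H$ and $K$

**LEMMA 3.** *Let $t\ge1$, and let $\mu$ attain the maximum in $H(t)$. Then*

$$\mu\phi(t-\mu)\le2,\qquad t/\sqrt2\le\mu\le3t,\qquad t^2/2\le H(t)\le9t^2,\qquad H(rt)\le r^3H(t)\quad(r\ge1).$$

*Further, (2.4) holds, and $K(\lambda\epsilon)-K(\epsilon)$ is bounded in $\epsilon$ for each fixed $\lambda>0$.*

PROOF. The trial value $t$ gives $\mu^2\ge H(t)\ge t^2/2$. At the maximum, $\mu\phi(t-\mu)=2\Phi(t-\mu)$. Since $\Phi/\phi\le\sqrt{\pi/2}$ on $(-\infty,0]$, we have $\mu\le\max(t,3)$. This proves the first three assertions.

Shifting $\mu$ by $d\ge0$ in the definition of $H$ gives $\sqrt{H(t+d)}\le\sqrt{H(t)}+d$. Hence

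$$\sqrt{H(rt)/H(t)}\le1+\sqrt2(r-1)\le r^{3/2}.$$

The equation $t^2-\log t^2=1+2\log(1/\epsilon)$ gives the first part of (2.4). It also shows that $t(\lambda\epsilon)^2-t(\epsilon)^2$ is bounded. Since $H$ is increasing, the inequalities just proved give the assertion about $K$.

Finally, for large $t$ we have $\mu\le t$, and $\phi(t-\mu)$ is of exact order $1/t$. Thus $t-\mu\sim\sqrt{2\log t}$ and $1-\Phi(t-\mu)=o(1/t)$, which gives the second part of (2.4). ∎

### Choice of $B$ in Theorem 4.3

The idea of improving $\delta^+$ by a local perturbation of varying sign is due to Shao and Strawderman [13]. We need a gain of specified size, uniformly in $p$ and $\theta$.

**LEMMA 4.** *Let $m=(\log p)/10$. For all large $p$ there is a nonincreasing Lipschitz function $B$, with values in $(0,1]$ and satisfying (3.2), such that*

$$R(\delta^+,\theta)-R((1-B)X,\theta)\ge(m^2/n)EB^{m+1}\qquad\text{for all }\theta.$$

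PROOF. For a bounded function $A(S)$, put

$$\mathcal G(A)=R(\delta^+,\theta)-R(\delta^++AX,\theta)=E\big[2A\{\theta\cdot X-(S-n)^+\}-SA^2\big].$$

This is concave in $A$. We use the representation of $S$ as $\chi^2_{p+2k}$, where $k$ is Poisson with mean $|\theta|^2/2$, and the identity $E(A\,\theta\cdot X)=E(2kA)$; see [9].

Put $z=(S-n)/\sqrt n$ and $\nu=2k/\sqrt n$. The density of $\chi^2_{p+2k}$ relative to $\chi^2_p$ is $c_kr(z)$, where $0<c_k\le1$ and

$$r(z)=(S/n)^k=(1+z/\sqrt n)^{\nu\sqrt n/2}.$$

Let $E_0$ refer to $S\sim\chi_p^2$, and put $J(h)=E_0\{h(z)(\nu-z^+)r(z)\}$. For $A_1=\gamma h(z)/\sqrt n$ we have

$$\mathcal G(A_1)=E\big[c_k\{2\gamma J(h)-\gamma^2E_0(h^2rS/n)\}\big]. \tag{A.1}$$

*Step 1.* We construct a fixed Lipschitz function $h$, supported on $[-1,6]$ and nondecreasing for $z\le0$, such that

$$J(h)\ge c\{1+E_0(h^2r)\}\qquad\text{for all }\nu\ge0\text{ and all large }n. \tag{A.2}$$

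Let $h_2=(1-|z-2|)^+$, $h_3=(1-|z-5|)^+$ and $h_0=\omega h_3-h_2$. Under $E_0$, $z$ tends in law to $N(0,2)$. Also $r\to e^{\nu z/2}$ uniformly for bounded $(z,\nu)$. So $J(h_0)$ converges, uniformly for bounded $\nu$, to a continuous function of $\nu$. Fix $\omega>0$ so small that the limit is positive at $\nu=0$. There are then $\nu_0\in(0,1)$ and $j_0>0$ such that $J(h_0)\ge j_0$ for $\nu\le\nu_0$ and large $n$.

For large $n$ we have $r(4)/r(3)\ge e^{\nu/4}$, so that $I=E_0(h_3r)\ge ce^{\nu/4}r(3)$. Also $J(h_0)\ge\omega(\nu-6)I-\nu r(3)$. Hence there is a fixed $\nu_1>1$ such that

$$J(h_0)\ge I\ge r(3)\ge1\qquad(\nu\ge\nu_1). \tag{A.3}$$

On $[\nu_0,\nu_1]$, $J(h_0)$ is bounded, while

$$J_-=\nu E_0\{(1+z)^+r;\ z<0\}$$

is bounded away from zero, uniformly for large $n$. Fix $N>0$ so that $J(h_0)+NJ_-\ge1$ there.

Let $h_1=(1+z)^+$ for $z\le0$ and $h_1=(1-z/\tau)^+$ for $z>0$, where $0<\tau<\nu_0$ and $4N\tau\le j_0$. Then $J(h_1)\ge J_-\ge0$ for $\nu\ge\tau$, and $J(h_1)\ge-2\tau$ for $\nu<\tau$.

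Put $h=h_0+Nh_1$. For $\nu\le\nu_1$, we have $J(h)\ge\min(j_0/2,1)$, and $E_0(h^2r)$ is bounded. For $\nu\ge\nu_1$, (A.3) gives

$$1+E_0(h^2r)\le C\{r(3)+I\}\le2CJ(h).$$

This proves (A.2).

For large $n$, $S/n\le2$ on the support of $h$. By (A.1) and (A.2), we can therefore fix $\gamma>0$ so small that

$$\mathcal G(A_1)\ge cEc_k\qquad\text{and}\qquad|A_1'|\le1/(4n). \tag{A.4}$$

*Step 2.* Let $A_2=(m/n)b^{m+1}$. By (4.1),

$$\mathcal G(A_2)=E\{-2(p-bS)A_2-4SA_2'-SA_2^2\}.$$

For $S>n$ the integrand equals $(m^2/n)(4b^{m+1}-b^{2m+1})$. For $S<n$ it is at least $-\{2m(p-S)+m^2\}/n$. Since $r\le1$ on $S<n$, and $E_0|p-S|\le\sqrt{2p}$, we obtain

$$\mathcal G(A_2)\ge\frac{3m^2}nEb^{m+1}-\frac{2m\sqrt{2p}+4m^2}n\,Ec_k. \tag{A.5}$$

*Step 3.* Let $B=b-(A_1+A_2)/2$. The coefficient of $Ec_k$ in (A.5) tends to zero. By (A.4) and concavity, for all large $p$ and all $\theta$,

$$\mathcal G\big((A_1+A_2)/2\big)\ge\frac{3m^2}{2n}Eb^{m+1}.$$

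Uniformly in $S$, $B/b=1+O(n^{-1/2})$. Thus $B>0$ and $B^{m+1}\le\frac32b^{m+1}$ for large $p$, and the risk inequality follows.

On $S<n$, the functions $b$ and $A_2$ are constant and $A_1$ is nondecreasing, so $-1/(8n)\le B'\le0$. On $S>n$, we have $|A_1'|\le|b'|/2$ for large $n$, and $|A_2'|\le m(m+1)|b'|/n$. Hence $2b'\le B'\le0$ there. Therefore $B$ is nonincreasing and Lipschitz, it satisfies (3.2), and $B\le B(0)=1-m/(2n)<1$. ∎
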